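# The Limits of Exact Knapsack Oracles for Submodular Maximization over Partition Matroids

Claude

*Autonomous unpublished manuscript*

We ask how much a stronger incremental oracle can help in maximizing a nondecreasing submodular function over a partition matroid of rank $k$. Our oracle returns an *optimal extension of any size* to a given set, subject to nonnegative prices and up to $d$ knapsack constraints with nonnegative coefficients, all chosen by the algorithm. With $d=1$, one call solves the problem over a uniform matroid. With $d=k$, one call solves it over a partition matroid.

We show that if $d=o(k)$, no randomized algorithm that accesses the function through $2^{o(k)}$ calls to this oracle and a value oracle improves on the factor $e/(e-1)$ by a constant. The hard instances have $k^8$ elements, and the factor is attainable with value queries alone. Conversely, for every fixed $\gamma\in(0,1)$, we give a randomized polynomial-time algorithm that beats $e/(e-1)$ when $d=\gamma k$. In this regime, the best fraction of the optimum obtainable in polynomial time lies between $1-1/e+\gamma^3/50$ and $1-1/e+26\gamma^{1/6}$.

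*Key words:* approximation algorithms; oracle lower bounds; partition matroids; submodular functions

## 1. Introduction

A greedy algorithm reduces a hard optimization problem to a sequence of simpler ones, each asking for a good addition to the current solution. Goundan and Schulz (2007) call the subroutine for these simpler problems an *incremental oracle*, and study the effect of weakening it. With an $\alpha$-approximate oracle, they obtain the factor $e^{1/\alpha}/(e^{1/\alpha}-1)$ over uniform matroids and the factor $\alpha+1$ over partition matroids.

They also note that several special cases of the partition matroid problem admit better guarantees. In particular, winner determination with submodular bidders can be approximated within less than $e/(e-1)$ when a demand oracle is available. They take such results as a sign that the general problem may have better algorithms too.

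We therefore study the effect of strengthening the oracle. We let it add arbitrarily many elements at once, optimize exactly, and respect many packing constraints. We find that, for algorithms making subexponentially many calls, such an oracle helps to beat $e/(e-1)$ only when the number of its constraints is linear in the rank of the matroid. Any linear number suffices.

### 1.1. Preliminaries

All objective functions $f:2^E\to\mathbb R$ are normalized, nondecreasing and submodular. We write $\rho_v(S)=f(S\cup\{v\})-f(S)$. Such functions satisfy
$$f(S\cup T)\le f(S)+\sum_{v\in T}\rho_v(S)\tag{1}$$
(Nemhauser et al. (1978)). The class is closed under nonnegative linear combinations and under truncation $f\mapsto\min\{c,f\}$ with $c\ge0$.

A **partition matroid** is given by disjoint **types** $E_1,\dots,E_m$ with union $E$, and capacities $1\le l_j\le|E_j|$. A set is independent if it has at most $l_j$ elements of each type $j$. The **rank** is $k=\sum_j l_j$.

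For $w:E\to\mathbb R^s$, we write $w(S)=\sum_{v\in S}w(v)$. Vectors are compared coordinatewise. We use three standard facts.

**(T1)** If independent random variables lie in intervals of lengths $L_i$, their sum exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_iL_i^2)$. The same holds for the lower tail (Hoeffding (1963)).

**(T2)** If $s+1\le D\le P$, the sets $\{x:y\cdot x<t\}$ cut out at most $(eP/D)^D$ subsets from any $P$ or fewer points of $\mathbb R^s$ (Vapnik and Chervonenkis (1971), Sauer (1972)).

**(T3)** Any $P$ linear forms on $\mathbb R^N$ take at most $\sum_{i\le N}2^i\binom Pi\le(2P+1)^N$ sign vectors in $\{-,0,+\}^P$. This is the usual bound on the number of faces of a hyperplane arrangement.

### 1.2. Problem Description and Literature Survey

Let $f_S|\mathcal F_P$ denote the problem of maximizing $f$ over a partition matroid. We write $z_{opt}$ for its optimal value, and $z_A$ for the expected value of the independent set returned by an algorithm $A$. The matroid is given explicitly. The function is accessible only through a value oracle and the following oracle.

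> **$d$-BUDGET ORACLE**
>
> **Instance:** A set $S\subseteq E$, not necessarily independent; prices $p:E\to\mathbb R_{\ge0}$; at most $d$ weight functions $w_j:E\to\mathbb R_{\ge0}$, with budgets $b_j\ge0$.
>
> **Task:** Find a set $T\subseteq E\setminus S$ that maximizes $f(S\cup T)-p(T)$ subject to $w_j(T)\le b_j$ for all $j$. Return $T$ and $f(S\cup T)$.

Ties are broken by any fixed order on sets. All data may change from call to call, and the numbers may be arbitrary reals.

Fisher et al. (1978) proved the factor 2 for the locally greedy algorithm on $f_S|\mathcal F_P$. Calinescu et al. (2011) obtained $e/(e-1)$ over every matroid with polynomially many value queries. This factor is optimal for value oracles (Nemhauser and Wolsey (1978); see also Mirrokni et al. (2008) and Vondrák (2013)).

The case $d=0$ is the *demand oracle*. With it, Feige and Vondrák (2006) beat $e/(e-1)$ for winner determination. Badanidiyuru et al. (2012) obtained $9/8$ over uniform matroids and $9/8+\epsilon$ under one knapsack constraint, and asked what is possible for matroids. They also ruled out a fully polynomial approximation scheme with demand queries under one knapsack constraint. Thus polynomially many demand queries cannot simulate even the 1-budget oracle.

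The strongest published bound we know for $f_S|\mathcal F_P$ with demand queries is $2e/(2e-1)\approx1.225$. It follows from the communication bound of Dobzinski and Vondrák (2013) for winner determination. That bound does not cover budget oracles, whose constraints couple the bidders. Bruggmann and Zenklusen (2019) showed that a linear optimization oracle does not suffice for submodular maximization, but in their setting it is the feasible region that is hidden.

Our constructions use several earlier ideas. Hiding a nearly additive optimum in an otherwise concave function comes from the value oracle bounds above. Building one submodular function from many nearly disjoint sets is in the spirit of Balcan and Harvey (2018). Our algorithm starts from the TabularGreedy algorithm of Golovin et al. (2009).

## 2. Motivation

With $d=2$, the budget oracle includes the exact incremental oracles of Goundan and Schulz (2007): one constraint excludes the unwanted elements, and the other limits the extension to one element. With larger $d$, it can fill $d-1$ types optimally in a single step.

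One might expect that few constraints are useless simply because they cannot describe a partition matroid. The following observation shows that more is involved.

**OBSERVATION 1.** *If weights and budgets could be negative, one call with two constraints would solve $f_S|\mathcal F_P$.*

*Proof.* Give each element of type $j$ the weight $(|E|+1)^j$. Two inequalities impose $w(T)=\sum_j l_j(|E|+1)^j$. By uniqueness of expansions in base $|E|+1$, the feasible sets are exactly the bases. Some basis is optimal because $f$ is nondecreasing. □

A lower bound must therefore use nonnegativity, and it must handle coefficients of very different magnitudes. Hiding a single good set will not do either, since one call with a cardinality constraint would reveal it.

Our approach is to surround the hidden optimum with publicly known *clusters*. A cluster is slightly more valuable than the optimum, but is concentrated on few types, so independent sets gain nothing from it. We show that one polynomial-size family of clusters works against every choice of weights. With high probability, any set that profits from the hidden optimum can trade that portion for part of a cluster, increasing its value without increasing any weight.

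Section 3 carries out this plan when $d$ is a small multiple of $k$. Section 4 gives the algorithm for $d=\gamma k$, and Section 5 lists open questions.

## 3. A Lower Bound over Partition Matroids

**THEOREM 1.** *Let $q\ge10$ be an integer, let $\gamma=10^{-5}q^{-6}$, and let $k$ be a sufficiently large multiple of $q$. Consider the partition matroid with $k$ types, each having $k^7$ elements and capacity one. For every randomized algorithm $A$ that makes at most $e^{\gamma k}$ calls to the value oracle and the $\gamma k$-budget oracle, there is an objective function with $z_{opt}>0$ and*
$$z_A\le\Big(1-\frac1e+\frac3q\Big)z_{opt}.$$
*This remains true if each call lists all optimal solutions.*

Throughout this section, $q$ is fixed and $k$ is large in terms of $q$. Put
$$n=k^7,\quad \delta=\frac1q,\quad \theta=\frac1{20q^2},\quad h=40q^3,\quad s=\lfloor\gamma k\rfloor+1,\quad \lambda=\exp\Big(-\frac{k}{10^4q^5}\Big).$$
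A **weighting** is a map $w:E\to\mathbb R^s_{\ge0}$. It records the weight functions and the prices of one call.

We begin with a way to make many sets valuable simultaneously. Define
$$\psi(t)=\begin{cases}0,&t\le0,\\-\ln(1-t)-t,&0\le t<1.\end{cases}$$
This function is convex and nondecreasing. It satisfies $\psi(t)\ge t^2/2$ on $[0,1)$, and $\psi'(t)\le q$ for $t\le1-\delta$.

**LEMMA 1.** *Let $\mathcal D$ be a family of $k$-element subsets of $E$, any two of which share at most one element. Let $\delta_C\in(0,1)$ for $C\in\mathcal D$, and define*
$$\Lambda(S)=\frac{|S|}k+\sum_{C\in\mathcal D}\psi\Big(\frac{|S\cap C|}k-\delta_C\Big).$$
*Then $1-e^{-\Lambda}$ is normalized, nondecreasing and submodular.*

*Proof.* The first two properties are immediate. Let $U=e^{-\Lambda}$, and take distinct $v,v'\notin S$. We must show that
$$U(S)-U(S\cup\{v\})-U(S\cup\{v'\})+U(S\cup\{v,v'\})\ge0.\tag{2}$$

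At most one member $C$ of $\mathcal D$ contains both elements. If there is one, let $\mu(t)=\exp(-t-\psi(t-\delta_C))$. This equals $e^{-t}$ for $t\le\delta_C$, and continues along the tangent line $e^{-\delta_C}(1+\delta_C-t)$ afterwards. Hence $\mu$ is positive, decreasing and convex on $[0,1]$. With $j=|S\cap C|$, put
$$\mu_i=\frac{\mu((j+i)/k)}{\mu(j/k)},\qquad i=1,2.$$
If there is no such $C$, put $\mu_i=e^{-i/k}$. In both cases, $\mu_1\le1$ and $1-2\mu_1+\mu_2\ge0$.

Every other member of $\mathcal D$ contains at most one of $v,v'$. Those containing $v$ multiply $U$ by a total factor $x\in(0,1]$ when $v$ is added, whether or not $v'$ is present. Define $y$ in the same way for $v'$. The left side of (2) is then
$$U(S)\,(1-\mu_1x-\mu_1y+\mu_2xy).$$
The expression in parentheses is affine in each of $x$ and $y$. At the corners of $[0,1]^2$ it takes the values $1$, $1-\mu_1$, $1-\mu_1$ and $1-2\mu_1+\mu_2$. It is therefore nonnegative on the whole square. □

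Divide the types into $k/q$ **groups** of $q$ types each. A **cluster** is obtained by choosing one type in each group and $q$ elements of each chosen type. It has $k$ elements, and it meets every independent set in at most $\delta k$ elements.

A uniformly random cluster and a uniformly random basis have two properties in common. Each is a union of $k/q$ independent pieces of size $q$, one per group. Each contains any given element with probability $1/n$.

Say that a cluster $C$ **dominates** a basis $O$ under $w$ if, for every $X\subseteq O$, there is a set $Y\subseteq C$ with
$$w(Y)\le w(X)\qquad\text{and}\qquad|Y|\ge|X|-3\theta k.$$

**LEMMA 2.** *Fix a weighting $w$. If a cluster $C$ and a basis $O$ are chosen independently and uniformly, then $C$ dominates $O$ with probability at least $1-\lambda^2$.*

*Proof.* Let $\mathcal H$ consist of the sets $\{v\in E:y\cdot w(v)<t\}$, with $y\in\mathbb R^s$ and $t\in\mathbb R$. Call a set $Z$ *balanced* if
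$$\big||Z\cap H|-|H|/n\big|\le\theta k\qquad\text{for all }H\in\mathcal H.$$

We first apply the symmetrization argument of Vapnik and Chervonenkis (1971). Let $Z$ be either random set, and let $Z'$ be an independent copy. For fixed $H$, the variable $|Z'\cap H|$ has mean $|H|/n$ and variance at most $kq/4$. By Chebyshev's inequality, it is within $\theta k/2$ of its mean with probability at least $1/2$. Thus
$$\Pr[Z\text{ is not balanced}]\le2\Pr\Big[\exists H\in\mathcal H:\ \big||Z\cap H|-|Z'\cap H|\big|>\theta k/2\Big].$$

Swapping the pieces of $Z$ and $Z'$ in each group independently with probability $1/2$ preserves their joint distribution. Condition on the pieces before swapping. By (T2) with $P=2k$ and $D=2\gamma k$, there are at most $(e/\gamma)^{2\gamma k}$ sets $H\cap(Z\cup Z')$. For each of them, the difference above is a sum of $k/q$ terms with independent random signs and absolute values at most $q$. By (T1),
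$$\Pr[Z\text{ is not balanced}]\le4(e/\gamma)^{2\gamma k}\exp\Big(-\frac{\theta^2k}{8q}\Big)\le\frac{\lambda^2}2.$$
The last step uses $\ln(e/\gamma)\le3q$ and $\theta^2/(8q)=1/(3200q^5)$.

It remains to show that $C$ dominates $O$ when both are balanced. Fix $X\subseteq O$ and consider the linear program
$$\max\Big\{\sum_{v\in C}x_v:\ \sum_{v\in C}x_vw(v)\le w(X),\ x\in[0,1]^C\Big\}.$$
It is feasible. By duality, there is a vector $y\ge0$ for which its value equals
$$y\cdot w(X)+\sum_{v\in C}(1-y\cdot w(v))^+.\tag{3}$$
Since $y\cdot w(v)\ge0$, we have $(1-y\cdot w(v))^+=\int_0^1\mathbf 1[y\cdot w(v)<t]\,dt$. Both sets are balanced, so
$$\sum_{v\in C}(1-y\cdot w(v))^+\ge\sum_{v\in O}(1-y\cdot w(v))^+-2\theta k\ge|X|-y\cdot w(X)-2\theta k.$$
Hence (3) is at least $|X|-2\theta k$. An optimal vertex has at most $s\le\theta k$ fractional coordinates. Rounding them down preserves feasibility because $w\ge0$, and gives the required set $Y$. □

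An algorithm may choose its weights after learning the clusters. We therefore need one family that serves all weightings.

**LEMMA 3.** *There is a family $\mathcal C$ of at most $k^{11}$ clusters such that:*

*(a) any two members share at most one element;*

*(b) for every weighting $w$, a uniformly random basis is dominated by at least $h$ members with probability at least $1-h\lambda$.*

*Proof.* Call a cluster *good for $w$* if it dominates a random basis with probability at least $1-\lambda$. By Lemma 2 and Markov's inequality, a random cluster is good for $w$ with probability at least $1-\lambda\ge3/4$.

Goodness depends only on the signs of the numbers $w_j(Y)-w_j(X)$ with $|X|,|Y|\le k$. Call two weightings equivalent if all these signs agree. Let $N=|E|=k^8$. For each coordinate $j$, there are at most $(N+1)^{2k}$ such linear forms on $\mathbb R^N$. By (T3), the number of equivalence classes is at most
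$$\big(2(N+1)^{2k}+1\big)^{Ns}=\exp\big(O(k^{10}\log k)\big).$$

Draw $k^{11}$ clusters independently. For a fixed class, (T1) shows that fewer than half are good with probability at most $\exp(-k^{11}/8)$. With probability $1-o(1)$, therefore, at least half are good for every weighting.

A given pair of elements lies in a random cluster with probability at most $q/n^2$. Two random clusters thus share two or more elements with probability at most $qk^2/n^2=qk^{-12}$. With probability at least $1/2$, the sample contains at most $qk^{10}$ such pairs of clusters.

Fix a sample with both properties, and delete both members of every such pair. This gives (a). For each weighting, at least $k^{11}/2-2qk^{10}\ge h$ good clusters remain. A union bound over $h$ of them gives (b). □

Fix this family. Call a basis $O$ **compatible** if it meets every member of $\mathcal C$ in at most one element. A random basis fails to be compatible with probability at most $k^{11}k^2/n^2=1/k$. For compatible $O$, define
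$$\Lambda_0(S)=\frac{|S|}k+\sum_{C\in\mathcal C}\psi\Big(\frac{|S\cap C|}k-\delta\Big),\qquad\Lambda_O(S)=\Lambda_0(S)+\psi\Big(\frac{|S\cap O|}k-2\delta\Big).$$
Our reference function and hard function are
$$g=\min\{1-2\delta,\ 1-e^{-\Lambda_0}\}+\delta(1-e^{-\Lambda_0}),$$
$$f_O=\min\{1-2\delta,\ 1-e^{-\Lambda_O}\}+\delta(1-e^{-\Lambda_0}).$$
The common last term serves to rule out ties. By Lemma 1, applied to $\mathcal C$ and to $\mathcal C\cup\{O\}$, both are valid objective functions. Clearly $f_O\ge g$.

An independent set $S$ has $\Lambda_0(S)=|S|/k\le1$, whereas $\Lambda_O(O)=1+\psi(1-2\delta)\ge\ln(1/(2\delta))$. Consequently,
$$g(S)\le(1+\delta)(1-1/e)\ \text{ for independent }S,\qquad f_O(O)\ge1-2\delta.\tag{4}$$

The next lemma shows that a set that could distinguish the two functions is never worth returning.

**LEMMA 4.** *Suppose that a compatible basis $O$ is dominated under $w$ by at least $h$ members of $\mathcal C$. For every $S\subseteq E$ with $f_O(S)\ne g(S)$, there is a set $S'$ with $w(S')\le w(S)$ and $g(S')>f_O(S)$.*

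*Proof.* Let $X=S\cap O$ and $a=|X|/k$. Since the functions differ at $S$, we have $a>2\delta$ and $\Lambda_0(S)<\ln(1/(2\delta))$. In particular, $|S|<qk$.

Call $C\in\mathcal C$ *heavy* if $|C\cap S|>\theta k$. If there were $h$ heavy clusters, Lemma 3(a) would give
$$|S|\ge h\theta k-\binom h2=2qk-\binom h2>qk.$$
So there are fewer than $h$, and some cluster $C$ that is not heavy dominates $O$. Take $Y\subseteq C$ with $w(Y)\le w(X)$ and $|Y|\ge|X|-3\theta k$, and put
$$S'=(S\setminus X)\cup(Y\setminus S).$$
Then $w(S')\le w(S)$ and $|Y\setminus S|\ge|X|-4\theta k$. We compare $\Lambda_0(S')$ with $\Lambda_0(S)$ term by term.

- The cardinality term decreases by at most $4\theta$.
- Each heavy cluster loses at most one element, because $O$ is compatible. Its term decreases by at most $q/k$.
- All other cluster terms vanish at $S$, because $\theta<\delta$. At $S'$, the term of $C$ is at least $\psi(a-\delta-4\theta)$.

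Since $\psi$ is convex, $\psi(0)=0$ and $a>2\delta$, it follows that
$$\begin{aligned}\Lambda_0(S')-\Lambda_O(S)&\ge\psi(a-\delta-4\theta)-\psi(a-2\delta)-4\theta-hq/k\\&\ge\psi(\delta-4\theta)-4\theta-hq/k\\&\ge\tfrac12(0.98\,\delta)^2-\tfrac15\delta^2-hq/k\ >\ 0.\end{aligned}$$
Thus $\Lambda_0(S')>\Lambda_O(S)\ge\Lambda_0(S)$. The first term of $g(S')$ is at least the first term of $f_O(S)$, and the second is strictly larger. □

*Proof of Theorem 1.* A value query for $S$ is a budget call at $S$ that permits only the empty extension. It therefore suffices to consider budget calls.

Given a call at $S_0$, set the weights and prices on $S_0$ to zero, and consider
$$\max\{f(S)-p(S):S\subseteq E,\ w_j(S)\le b_j\text{ for all }j\}.\tag{5}$$
By monotonicity, the optimal extensions for the call are exactly the sets $S\setminus S_0$ for which $S\supseteq S_0$ is optimal in (5). Let $w$ be the weighting formed by these weights and prices, padded with zero coordinates if necessary.

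Choose $O$ uniformly among the compatible bases. Conditioning on compatibility at most doubles probabilities. By Lemma 3(b), the hypothesis of Lemma 4 fails for this call with probability at most $2h\lambda$.

Suppose the hypothesis holds, and let $S$ be feasible in (5) with $f_O(S)\ne g(S)$. The set $S'$ of Lemma 4 is feasible, has no larger price, and satisfies
$$f_O(S')\ge g(S')>f_O(S)\ge g(S).$$
So $S$ is optimal for neither function. The objectives agree on all other feasible sets. Hence the call has the same optimal solutions and values under $f_O$ and $g$.

Now fix the random choices of $A$ and run it on $g$. Append a value query for its output. This produces at most $e^{\gamma k}+1$ calls, none of which depends on $O$. Except with probability at most
$$2h\lambda(e^{\gamma k}+1)=o(1),$$
all of them have the same answers under $f_O$. In that case, $A$ returns the same set under $f_O$, with the same value. By (4), the fraction of the optimum that it obtains is at most
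$$\frac{1+\delta}{1-2\delta}\Big(1-\frac1e\Big)\le1-\frac1e+\frac{2.4}q.$$
In the remaining case, the fraction is at most one. Averaging over $O$ and the random choices of $A$ shows that some $f_O$ satisfies the theorem. □

### 3.1. Applications of the Lower Bound

Since $q$ may be arbitrarily large, Theorem 1 implies the following.

**COROLLARY 1.** *Let $d=o(k)$ and $\epsilon>0$. No randomized algorithm that makes $2^{o(k)}|E|^{O(1)}$ calls to the value and $d$-budget oracles approximates $f_S|\mathcal F_P$ within $e/(e-1)-\epsilon$.*

The algorithm of Calinescu et al. (2011) shows that this factor is tight. We note three consequences, each under the same limits on $d$ and the number of calls.

**Reductions between constraint structures.** A black box that exactly maximizes $f$ over any uniform matroid, any partition matroid with $o(k)$ types, or any laminar matroid with $o(k)$ capacity constraints does not improve the factor for rank $k$. This holds even though the algorithm may regroup the elements before every call.

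**Large-neighborhood search.** Neither filling $o(k)$ types optimally in each greedy step, nor repeatedly discarding and reoptimizing $o(k)$ types, can beat $e/(e-1)$. The rule for choosing the types is immaterial.

**Winner determination.** Goundan and Schulz (2007) suggest that the separable objective of this problem might be exploited. The improvement of Feige and Vondrák (2006) needs only $d=0$. Corollary 1 shows that it has no counterpart for general objectives, even with $o(k)$ hard constraints added to the oracle.

## 4. The Locally Greedy Algorithm with Exact Completion

We now show that the condition $d=o(k)$ in Corollary 1 cannot be relaxed to $d\le\gamma k$ for any fixed $\gamma>0$.

Represent the matroid by $k$ **slots**, with $l_j$ slots for type $j$. Let $V_i$ be the set of elements of the type of slot $i$. Choosing at most one element of $V_i$ for each slot $i$ always gives an independent set.

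Fix a large integer $r$. Following Golovin et al. (2009), we construct a table of elements $a_{t,i}\in V_i$, for $1\le t\le r$, and give the slots independent uniform colors $c_1,\dots,c_k\in\{1,\dots,r\}$. Define
$$R_t=\{a_{c_j,j}:c_j\le t\},\qquad I_t=\{j:c_j>t\},$$
$$P_{t,i}=\{a_{c_j,j}:j\ne i,\ (c_j,j)\text{ precedes }(t,i)\text{ lexicographically}\}.$$
Thus $R_t$ is the partial solution after $t$ colors, and $I_t$ is the set of its free slots. The new step is to complete the late partial solutions optimally.

> **LOCALLY GREEDY ALGORITHM WITH EXACT COMPLETION**
>
> **Step 1:** If $k<r^3$, enumerate all independent sets and return the best.
>
> **Step 2:** For each pair $(t,i)$ in lexicographic order, use sampling to select $a_{t,i}\in V_i$ that maximizes $\mathbb E_c[\rho_a(P_{t,i})]$ over $a\in V_i$ to within $z_{opt}/(rk)$.
>
> **Step 3:** Draw fresh colors, and set $t_0:=\lceil(1-\gamma)r\rceil$.
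>
> **Step 4:** For each $t>t_0$ with $|I_t|+1\le\gamma k$, use the budget oracle to extend $R_t$ optimally within the slots $I_t$.
>
> **Step 5:** Return the best of $R_r$ and the sets found in Step 4.

Step 4 uses one constraint for each type with a free slot, and one more to exclude all other types. It therefore needs at most $|I_t|+1$ constraints.

**THEOREM 2.** *Fix $\gamma\in(0,1)$ and $\eta>0$. For a sufficiently large constant $r$, the above algorithm runs in polynomial time with the value and $\gamma k$-budget oracles, and on every partition matroid of rank $k$ satisfies*
$$z_A\ge\Big(1-\frac{e^{\gamma-1}}{1-\ln(1-\gamma)}-\eta\Big)z_{opt}.$$

*Proof.* Assume $k\ge r^3$, and scale so that $z_{opt}=1$. Let $\{o_1,\dots,o_k\}$ be an optimal basis, with $o_i\in V_i$. Section 4.1 verifies the running time and shows that Step 2 achieves its stated accuracy with probability at least $1-1/r$. Fix a table for which it does. All expectations below are over the colors.

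Let $R_t^{-i}=\{a_{c_j,j}:c_j\le t,\ j\ne i\}$. Then $P_{t,i}\subseteq R_t^{-i}\subseteq R_t$, and the first two sets are independent of $c_i$. Define
$$u_t=1-\mathbb E f(R_t),\qquad\sigma_t=\sum_i\mathbb E\,\rho_{o_i}(R_t^{-i}).$$
By (1) and submodularity, $u_t\le\sigma_t$. Adding the elements of color $t$ in order gives
$$u_{t-1}-u_t=\frac1r\sum_i\mathbb E\,\rho_{a_{t,i}}(P_{t,i})\ge\frac1r\Big(\sigma_t-\frac1r\Big).\tag{6}$$
Hence $u_{t-1}-1/r\ge(1+1/r)(u_t-1/r)$. As $u_0=1$, we obtain
$$u_{t_0}\le(1+1/r)^{-t_0}+1/r.\tag{7}$$

Now let $t>t_0$. The variable $|I_t|$ has mean at most $(\gamma-1/r)k$ and variance at most $k/4$. Step 4 skips $t$ only if it exceeds its mean by more than $k/r-1\ge k/(2r)$. By Chebyshev's inequality, this has probability at most $r^2/k\le1/r$.

If $t$ is not skipped, (1) shows that the completed set has value at least
$$f\big(R_t\cup\{o_i:i\in I_t\}\big)\ge1-\sum_{i\notin I_t}\rho_{o_i}(R_t^{-i}).$$
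The event $i\notin I_t$ has probability $t/r$ and is independent of $R_t^{-i}$. If $\Delta$ denotes one minus the expected value of the output, then
$$\Delta\le\frac tr\,\sigma_t+\frac1r.\tag{8}$$

Thus a small $\sigma_t$ makes the completion good, while a large $\sigma_t$ makes the greedy step good. Combining (6) and (8) gives
$$u_{t-1}-u_t\ge\frac{\Delta-1/r}t-\frac1{r^2}\qquad(t>t_0).$$
Let $H=\sum_{t=t_0+1}^r1/t$. Summing these inequalities, and using (7) and $\Delta\le u_r$, yields
$$\Delta\le(1+1/r)^{-t_0}+\frac2r-H\Big(\Delta-\frac1r\Big),$$
and therefore
$$\Delta\le\frac{(1+1/r)^{-t_0}}{1+H}+\frac2r.$$
As $r\to\infty$, the right side tends to $e^{\gamma-1}/(1-\ln(1-\gamma))$. A failure in Step 2 adds at most $1/r$ to the expected loss. □

### 4.1. Discussion on Running Time

Every singleton is independent, so all marginal values lie in $[0,z_{opt}]$. Step 2 estimates at most $rk|E|$ expectations, each depending only on table entries already fixed. By (T1), $O(r^2k^2\log(rk|E|))$ fresh samples per expectation make all estimates accurate to within $z_{opt}/(2rk)$, with probability at least $1-1/r$. Selecting the largest estimate then meets the requirement, without knowledge of $z_{opt}$.

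Step 1 takes polynomial time for fixed $r$. Step 4 makes at most $r$ calls to the budget oracle, a number independent of the instance. These calls use only cardinality constraints on disjoint sets, and no prices.

### 4.2. The Value of a Linear Number of Constraints

Together, the two theorems show that the possible gain over $1-1/e$ is polynomially related to $d/k$.

**COROLLARY 2.** *Fix $\gamma\in(0,1)$. Let $\beta(\gamma)$ be the supremum of the fractions of the optimum that randomized polynomial-time algorithms can guarantee in expectation for $f_S|\mathcal F_P$, using the value and $\gamma k$-budget oracles. Then*
$$1-\frac1e+\frac{\gamma^3}{50}\ \le\ \beta(\gamma)\ \le\ 1-\frac1e+26\gamma^{1/6}.$$

*Proof.* Comparing power series gives $1-\ln(1-\gamma)\ge e^\gamma+\gamma^3/6$. Hence
$$\frac1e-\frac{e^{\gamma-1}}{1-\ln(1-\gamma)}\ge\frac{\gamma^3}{e(6e+1)}>\frac{\gamma^3}{50},$$
and Theorem 2 gives the left inequality.

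For the right inequality, let $q=\lfloor(10^5\gamma)^{-1/6}\rfloor$. If $q<10$, the claimed bound exceeds one. Otherwise $\gamma\le10^{-5}q^{-6}$, so Theorem 1 applies, and $3/q\le3.3\,(10^5\gamma)^{1/6}\le26\gamma^{1/6}$. □

## 5. Concluding Remarks and Open Questions

For polynomial-time algorithms over partition matroids, an exact incremental oracle with $o(k)$ packing constraints gives the same worst-case factor as a value oracle. An oracle with $\gamma k$ constraints gives a strictly better factor for every fixed $\gamma>0$. The lower bound is unconditional, but it concerns oracle access and does not apply to algorithms that inspect an explicit description of $f$.

Three questions remain open.

- What is the order of $\beta(\gamma)-(1-1/e)$ as $\gamma\to0$? Our exponents, $3$ and $1/6$, do not match.
- Our hard instances have $k^7$ elements per type, which keeps the clusters nearly disjoint. Can $o(k)$ constraints improve on value queries when each type has constant size?
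- Does Theorem 1 hold for coverage functions, or for sums of weighted matroid rank functions?
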